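# Maximum likelihood thresholds of almost all colored Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood threshold (MLT) of a colored Gaussian graphical model is the least sample size at which the maximum likelihood estimator exists almost surely. The generic completion rank is an algebraic upper bound for it, and Homs, Kuznetsova and Stolz asked how often this bound is attained. We prove that it is attained by a $1-o(1)$ fraction of all colored graphs on $m$ vertices. We also determine the common value exactly: for a graph with $d$ color classes, it is the least $n$ with $nm-\binom n2\ge d$. In contrast, the weak MLT is almost always of smaller order. The proof rests on a deterministic criterion, valid for any linear concentration model, that turns approximate dimension estimates into an exact threshold. We verify the criterion by treating a random coloring as a sequence of random hyperplane sections of a determinantal variety.

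## 1 Introduction

A Gaussian graphical model prescribes zeros in the inverse of the covariance matrix. A *colored* Gaussian graphical model (CGGM) [2] also requires entries of the same color to be equal. Such constraints allow the maximum likelihood estimator (MLE) to exist with fewer observations than variables. The number of observations needed for almost sure existence is the maximum likelihood threshold, $\operatorname{mlt}(G)$.

For uncolored graphs, this threshold has been bounded through cliques and treewidth [3], algebraic geometry [4, 6] and rigidity theory [5, 7, 8]. The main upper bound is Uhler's generic completion rank $\operatorname{gcr}(G)$, which ignores positivity and can be far from sharp [6]. Bernstein et al. [7] conjectured that it is sharp for sparse Erdős–Rényi graphs, and proved this when the threshold is at most four. For a *generic* linear space of concentration matrices, Bernstein, Gortler and Theran [9] showed that the MLT is given by a parameter count. Their theorem does not apply to colored graphs, which give finitely many special linear spaces.

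Homs, Kuznetsova and Stolz [1] developed the theory of thresholds for CGGMs. They found that $\operatorname{mlt}=\operatorname{gcr}$ for all colored graphs on three vertices, that the weak threshold $\operatorname{wmlt}$ agrees with them for most of these graphs, and that some colored cycles have $\operatorname{mlt}<\operatorname{gcr}$. They asked how often $\operatorname{mlt}(G)=\operatorname{gcr}(G)$ holds [1, Section 5].

Here we answer this question. For a colored graph $G$ with $m$ vertices and $d$ color classes, put
$$\nu(G)=\min\Big\{n:\ nm-\binom n2\ge d\Big\}.$$
Our contributions are:

- **The exact threshold of almost every CGGM** (Theorem 4.8). A $1-o(1)$ fraction of all colored graphs on $m$ vertices satisfy
$$\operatorname{mlt}(G)=\operatorname{gcr}(G)=\nu(G)\qquad\text{and}\qquad \operatorname{wmlt}(G)=o(\operatorname{mlt}(G)).$$
The two equalities also hold for an arbitrary vertex coloring and a random edge coloring, over a polynomial range of numbers of colors (Theorem 4.7).
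- **A deterministic criterion** for these equalities (Theorem 3.4). Its hypotheses are dimension estimates that may be off by large amounts, while its conclusion is exact.

Along the way we disprove a conjecture of [1] on odd cycles (Example 2.5).

Two earlier ideas enter the criterion. Connelly, Gortler and Theran [10] used the irreducibility of a variety of orthogonal representations [11] to obtain generic positive semidefinite stresses of uncolored graphs. We use irreducibility for the same purpose, but must prove it by other means. Detecting a dimension defect through an unexpectedly large kernel is in the spirit of the theory of contact loci [12].

## 2 Geometry of MLE existence and the parameter count

### 2.1 Colored Gaussian graphical models

**Definition 2.1.** A *colored graph* $G$ on $[m]$ consists of a graph on $[m]$, a partition of its vertices, and a partition of its edges. Each of the $d$ classes $c$ has a symmetric $0/1$ indicator matrix $A_c$, which is diagonal for a vertex class. Let $\mathcal L_G$ be the span of these matrices. The CGGM of $G$ consists of the distributions $\mathcal N(0,K^{-1})$ with $K\in\mathcal L_G$ positive definite.

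More generally, let $\mathcal L$ be any $d$-dimensional real space of symmetric $m\times m$ matrices that contains a positive definite matrix. We use the same symbol for its complexification. Subspaces and varieties are complex unless called real, and positive semidefinite (PSD) matrices are real. For a subspace $X\subseteq\mathbb C^m$, write
$$\mathcal L_X=\{K\in\mathcal L: KX=0\}.$$

**Theorem 2.2** ([1, Lemma 2.10 and Theorem 3.4], [9, Theorem 2.1]). *The MLE for observations spanning $X$ exists if and only if $\mathcal L_X$ contains no nonzero PSD matrix.*

> **The three thresholds.**
> - $\operatorname{gcr}$ is the least $k$ such that $\mathcal L_X=0$ for a generic $X$ of dimension $k$.
> - $\operatorname{mlt}$ is the least $k$ such that $\mathcal L_X$ contains no nonzero PSD matrix for almost every real $X$ of dimension $k$.
> - $\operatorname{wmlt}$ is the least $k$ such that the same holds for some real $X$ of dimension $k$.

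In particular, $\operatorname{wmlt}\le\operatorname{mlt}\le\operatorname{gcr}$.

### 2.2 The defect of a subspace

Orthogonal complements of matrix spaces refer to the bilinear form $\operatorname{tr}(KM)$. For subspaces $U,V\subseteq\mathbb C^m$, let $U\cdot V$ be the span of the matrices $uv^{\mathsf T}+vu^{\mathsf T}$ with $u\in U$ and $v\in V$. If $\dim U=k$, then $U\cdot\mathbb C^m$ has dimension
$$D(k)=km-\binom k2 .$$

**Definition 2.3.** The *parameter count* of $\mathcal L$ is $\nu=\min\{k:D(k)\ge d\}$. The *defect* of a subspace $U$ is $f(U)=\dim\big(\mathcal L^\perp\cap U\cdot\mathbb C^m\big)$.

Since $\mathcal L_U=\mathcal L\cap(U\cdot\mathbb C^m)^\perp$, we have
$$\dim\mathcal L_U=d-D(\dim U)+f(U).\tag{1}$$
Hence $\operatorname{gcr}\ge\nu$, as in [1, Theorem 3.3]. The next lemma is the transversality argument of [9, Section 3.1].

**Lemma 2.4.** *Suppose that a real subspace $X$ of dimension $k<m$ has defect zero and is the kernel of a PSD matrix in $\mathcal L$. Then the same is true of every nearby real subspace, and $\operatorname{mlt}>k$.*

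*Proof.* The defect is upper semicontinuous, so it vanishes near $X$. By (1), the spaces $\mathcal L_{X'}$ have constant dimension there, and so vary continuously. Let $K$ be the given matrix. Its orthogonal projection onto $\mathcal L_{X'}$ is close to $K$, so it has $m-k$ positive eigenvalues. It also annihilates $X'$. ∎

**Example 2.5.** Let $G$ be an $m$-cycle with one vertex color and distinct edge colors, so $\nu=2$. By [1, Proposition 3.26], $\operatorname{gcr}(G)=2$, and $\operatorname{mlt}(G)=1$ for even $m$.

Let $m$ be odd. The Laplacian of the cycle lies in $\mathcal L_G$ and has kernel $X=\langle\mathbf 1\rangle$. The map $K\mapsto K\mathbf 1$ is onto, because the unsigned incidence matrix of an odd cycle is invertible. Thus $f(X)=0$, and Lemma 2.4 gives $\operatorname{mlt}(G)=2$. This disproves [1, Conjecture 3.27] for every odd $m\ge3$.

## 3 An algebraic criterion for equality of thresholds

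Throughout this section $n=\nu$, and
$$Z_r=\{K\in\mathcal L:\dim\ker K\ge r\}.$$

**Definition 3.1.** Let $b\ge1$ be an integer with $n+b\le m/40$. We call $\mathcal L$ *$b$-regular* if:

- **(E)** $f(U)\le \frac m{10}\dim U$ for every subspace $U$ with $\dim U\le5b$;
- **(R)** $\dim Z_r<\ell(m-r)+\max\{1,\,d-D(\ell)\}$ whenever $1\le\ell\le n$ and $\ell+b\le r<m$.

We will often use the identity
$$\ell(m-r)+d-D(\ell)=d-\binom{r+1}2+\binom{r-\ell+1}2 .\tag{2}$$
It shows that (R) allows $Z_r$ to exceed its expected dimension $d-\binom{r+1}2$ by about $b^2/2$ or more.

### 3.1 Dimension estimates

Fix a countable field $F\subset\mathbb R$ over which $\mathcal L$ is defined. For matrices or subspaces $a,a'$, write $\operatorname{td}(a)$ for the transcendence degree of $F(a)$ over $F$. Write $\operatorname{td}(a/a')$ for that of $F(a,a')$ over $F(a')$. A subspace $X$ of dimension $k$ is *generic* if $\operatorname{td}(X)=k(m-k)$. Generic real subspaces are dense in the real Grassmannian.

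We use three standard facts.

1. If $a$ lies on a variety defined over $F(a')$, then $\operatorname{td}(a/a')$ is at most the dimension of its tangent space at $a$.
2. The symmetric matrices of a fixed rank form a smooth variety. Its tangent space at $M$ is $\operatorname{im}M\cdot\mathbb C^m=(\ker M\cdot\ker M)^\perp$.
3. A linear space of symmetric $r\times r$ matrices of rank at most $t$ has dimension at most $tr$ (cf. [14]). Indeed, it lies in the tangent space at one of its elements of maximal rank.

The first two facts give
$$\operatorname{td}(M)\le f(\operatorname{im}M)\qquad\text{for } M\in\mathcal L^\perp.\tag{3}$$
Now let $K\in\mathcal L$ have kernel $W$ of dimension $r$, and let $U\subseteq W$ have dimension $t\ge0$. The space $U\cdot\mathbb C^m+W\cdot W$ has dimension $t(m-r)+\binom{r+1}2$. Applying the same two facts to the matrices of corank $r$ in $\mathcal L_U$ gives
$$\operatorname{td}(K/U)\le d-\binom{r+1}2-t(m-r)+\dim\big(\mathcal L^\perp\cap(U\cdot\mathbb C^m+W\cdot W)\big).\tag{4}$$

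### 3.2 Transversality

**Lemma 3.2.** *Let $X$ be generic of dimension $k$, with $f(X)=0$. Let $U$ be any subspace of dimension $u$, where $k+2u\le m/3$. Then every $M\in\mathcal L^\perp\cap(U\cdot\mathbb C^m+X\cdot X)$ has rank at most $5u$.*

*Proof.* Let $R=\operatorname{im}M$ and $t=\dim R$. We may assume $t>2u$. The space $R$ lies in the sum of $X$ and a subspace of dimension at most $2u$. So $R\cap X$ has codimension at most $2u$ in $R$, and $(R\cap X)\cdot\mathbb C^m$ has codimension at most $2um$ in $R\cdot\mathbb C^m$. Since $f(X)=0$, this gives $f(R)\le2um$. By (3), $\operatorname{td}(R)\le2um$.

The $k$-dimensional subspaces meeting $R$ in dimension at least $t-2u$ form a Schubert variety of codimension $(t-2u)(m-k-2u)$. Hence
$$k(m-k)=\operatorname{td}(X)\le\operatorname{td}(R)+k(m-k)-(t-2u)(m-k-2u).$$
As $m-k-2u\ge2m/3$, we obtain $t-2u\le3u$. ∎

The conclusion of the next lemma is the strong Arnold property [13] of $K$ relative to $\mathcal L$.

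**Lemma 3.3.** *Let $\mathcal L$ be $b$-regular, and let $X$ be generic of dimension $k<n$, with $f(X)=0$. Let $K\in\mathcal L_X$ have kernel $W$ of dimension $r=k+y$, where $1\le y\le b$. If*
$$\operatorname{td}(K)\ge d-\binom{r+1}2+\binom y2-1,\tag{5}$$
*then $\mathcal L^\perp\cap W\cdot W=0$. Consequently $\operatorname{td}(K)\le d-\binom{r+1}2$.*

*Proof.* Suppose that $E=\mathcal L^\perp\cap W\cdot W$ is nonzero. Choose $M\in E$ of maximal rank $t\ge1$. Write $W=X\oplus Y$.

We first show that $t$ is comparable to $y$. By (4) with $U=0$ and by (5), $\dim E\ge\binom y2-1$. Since $f(X)=0$, the natural map $E\to\operatorname{Sym}^2(W/X)$ is injective. It does not increase ranks, so $\dim E\le ty$. Together with $t\ge1$, these bounds give $y\le4t$. On the other hand, $W\cdot W\subseteq Y\cdot\mathbb C^m+X\cdot X$, so Lemma 3.2 gives $t\le5y\le5b$.

Put $U=\operatorname{im}M\subseteq W$. By (3) and (E),
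$$\operatorname{td}(U)\le f(U)\le tm/10.$$

Next consider $E'=\mathcal L^\perp\cap(U\cdot\mathbb C^m+W\cdot W)$. It is contained in $(U+Y)\cdot\mathbb C^m+X\cdot X$, and $\dim(U+Y)\le\min\{5t,6b\}$. As $k+12b\le m/3$, Lemma 3.2 shows that all elements of $E'$ have rank at most $25t$. Reduction modulo $U$ maps $E'$ into $\operatorname{Sym}^2(W/U)$, with kernel of dimension $f(U)$. Therefore
$$\dim E'\le tm/10+25tr.$$

Combining these estimates with (4) gives
$$\operatorname{td}(K)\le\operatorname{td}(U)+\operatorname{td}(K/U)\le d-\binom{r+1}2-t\Big(\frac{4m}5-26r\Big).$$
Since $r\le m/40$, the last term is at least $3m/20>1$. This contradicts (5). The final assertion is (4) with $U=0$. ∎

### 3.3 The criterion

**Theorem 3.4.** *If $\mathcal L$ is $b$-regular for some $b$, then $\operatorname{mlt}=\operatorname{gcr}=\nu$.*

*Proof.* We prove the following statement for $k=0,\dots,n-1$.

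$H(k)$: some real subspace $X$ of dimension $k$ has defect zero and is the kernel of a PSD matrix in $\mathcal L$.

A positive definite element of $\mathcal L$ gives $H(0)$. Assume $H(k)$ and put $\ell=k+1\le n$. By Lemma 2.4, we may take $X$ to be generic.

*Step 1: one more generic observation.* Extend $X$ by a vector that is generic over $F(X)$. This gives a generic subspace $X^+$ of dimension $\ell$. Suppose that $\mathcal L_{X^+}\ne0$. Let $K$ be a generic element of $\mathcal L_{X^+}$, and let $r=k+y<m$ be its corank. Since $X^+\subseteq\ker K$, we have $\operatorname{td}(X^+/K)\le\ell(r-\ell)$. Using (1) and (2),
$$\operatorname{td}(K)\ge\ell(m-r)+\dim\mathcal L_{X^+}=d-\binom{r+1}2+\binom y2+f(X^+).\tag{6}$$
Here $\dim\mathcal L_{X^+}\ge\max\{1,d-D(\ell)\}$ and $\operatorname{td}(K)\le\dim Z_r$. So (R) forces $y\le b$. Lemma 3.3 applies, and comparison with (6) gives
$$y=1,\qquad f(X^+)=0.$$

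For $\ell=n$, equation (1) would now give $\dim\mathcal L_{X^+}=d-D(n)\le0$, a contradiction. Thus $H(n-1)$ implies $\operatorname{gcr}\le n$.

From now on let $\ell<n$. Then $\mathcal L_{X^+}\neq0$ by (1). We have shown that $\mathcal L_X$ contains a matrix of corank $\ell$ whose kernel has defect zero. It remains to find one that is PSD.

*Step 2: irreducibility.* Let $d'=\dim\mathcal L_X=d-D(k)$, so $d'>m-k$. The set $\Delta=\mathcal L_X\cap Z_\ell$ is the zero set of the determinant of the form induced on $\mathbb C^m/X$. By $H(k)$, this determinant is not identically zero, so $\Delta$ is a hypersurface in $\mathcal L_X$. We claim that it is irreducible.

Otherwise two of its components, which are cones, meet in a variety of dimension $d'-2>0$. Let $K$ be a generic point of a component of this intersection, over the algebraic closure of $F(X)$. Let $r=k+y<m$ be its corank. As in Step 1,
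$$\operatorname{td}(K)\ge k(m-r)+d'-2=\ell(m-r)+d-D(\ell)+(y-2).$$
If $y\ge2$, then (R) gives $y\le b$. This bound is trivial if $y=1$. By (2), inequality (5) holds. Lemma 3.3 then yields $\binom y2+y-2\le0$, so $y=1$. It also shows that $K$ belongs to
$$Z^\circ=\{K'\in\mathcal L:\ \dim\ker K'=\ell,\ \ \mathcal L^\perp\cap(\ker K'\cdot\ker K')=0\}.$$

The set $Z^\circ$ is open in $Z_\ell$. It is smooth, because $\mathcal L$ meets the corank $\ell$ stratum transversally along it. The pairs $(X',K')$ with $K'\in Z^\circ$ and $X'$ a hyperplane in $\ker K'$ therefore form a smooth variety over $F$. By generic smoothness [15, Corollary III.10.7], its fiber $\Delta\cap Z^\circ$ over the generic subspace $X$ is smooth. So only one component of $\Delta$ passes through $K$, a contradiction.

*Step 3: positivity.* The matrices of corank $\ell$ whose kernel has defect zero form a Zariski open subset $\Delta^\circ$ of $\Delta$. It is nonempty by Step 1.

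By $H(k)$, the PSD matrices form a pointed, full-dimensional convex cone in the real part of $\mathcal L_X$. Its boundary is a semialgebraic subset of $\Delta$ of dimension $d'-1$. Since $\Delta$ is irreducible of that dimension, the boundary is Zariski dense in $\Delta$. It therefore meets $\Delta^\circ$, which proves $H(k+1)$.

Finally, $H(n-1)$ and Lemma 2.4 give $\operatorname{mlt}\ge n$, while Step 1 gives $\operatorname{gcr}\le n$. ∎

**Remark 3.5.** For a $b$-regular colored graph, failure with $\nu-1$ observations can be arbitrarily likely within the model. Let $K$ and $X$ be as in $H(n-1)$. As $\varepsilon\to0$, the covariance matrices $(I+K/\varepsilon)^{-1}$ converge to the projector onto $X$. The span of $\nu-1$ observations then converges to $X$ in probability. By Lemma 2.4, the probability that the MLE exists tends to zero.

## 4 A probabilistic approach to ML thresholds

**Definition 4.1.** Fix any partition of $[m]$ into vertex classes. Give each of the $N=\binom m2$ pairs $ij$ an independent uniform label $c(ij)\in\{0,\dots,q-1\}$. Pairs labeled $0$ are non-edges, and the other labels are edge colors. We call the result a *$q$-random colored graph*.

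We assume
$$m^{2-\eta}\le q\le\frac{m^2}{3\log m},\tag{7}$$
where $0<\eta\le1/10$ is an absolute constant to be fixed in Proposition 4.6. The mean class size $s=N/q$ then satisfies $1.4\log m\le s\le m^\eta$.

Below, $m$ is large, and $C$ denotes absolute constants that do not depend on $\eta$. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly in $q$ and in the vertex partition. We write $\mathcal L=\mathcal L_G$ and $n=\nu(G)$, and $\|\cdot\|$ is the Frobenius norm.

### 4.1 Local statistics of a random coloring

Define a symmetric matrix, indexed by $[m]^2$, by
$$\Psi(jj',ll')=\#\{(i,i'):\ c(ij)=c(i'l)\ne0,\ \ c(ij')=c(i'l')\ne0\}.$$
Call the entries $\Psi(jj,ll)$ with $j\ne l$ *exceptional*.

**Lemma 4.2.** *W.h.p. the following hold.*

1. *Every label is used at most $10s$ times, and at most three times at any vertex.*
2. *At most $m^{0.8}$ labels are used fewer than $s/100$ times.*
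3. *Every exceptional entry of $\Psi$ is at most $Cs$.*
4. *In every row of $\Psi$, the remaining entries sum to at most $m+Cs^3$.*

*Proof.* The first bound in (1) is Chernoff's inequality. The expected number of quadruples of equally labeled pairs at a common vertex is at most $m^5/q^3=o(1)$, which gives the second. A given label is used fewer than $s/100$ times with probability at most $e^{-0.9s}\le m^{-1.26}$. So (2) follows from Markov's inequality.

For (3) and (4) we use the disjointness bound of [16]. Suppose that some events, each determined by a set of pairs, have probabilities summing to $\mu$. Then the probability that $w$ of them occur on disjoint sets of pairs is at most $\mu^w/w!$.

For (3), fix $j\ne l$. Consider the events $c(ij)=c(i'l)$ in which the two pairs are distinct; only one choice of $(i,i')$ is left out. Here $\mu\le m^2/q=O(s)$. Given (1), each event that occurs shares its label with at most nine occurring events. If more than $9w$ occur, then $w$ of them occur on disjoint sets. For $w=\lceil Cs\rceil$, this has probability at most $m^{-3}$.

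For (4), fix $(j,j')$. The row sum counts quadruples $(i,i',l,l')$. Those with $(i',l,l')=(i,j,j')$ contribute at most $m$. For any other non-exceptional quadruple, at least one of the two equalities of labels relates distinct pairs.

There are $O(m^2)$ such quadruples for which one equality is vacuous or the two coincide. Each occurs with probability at most $1/q$. The others number at most $m^4$ and occur with probability at most $1/q^2$. Hence $\mu=O(s^2)$. Given (1), an occurring quadruple shares a label with $O(s)$ others: there are $O(1)$ choices for $i$, then $O(s)$ for $(i',l)$, then $O(1)$ for $l'$. We conclude as before, with $w=\lceil Cs^2\rceil$.

A union bound over the $m^2$ choices of indices finishes the proof. ∎

By (2), $d=(1+o(1))q$. Since $q=o(m^2)$, it follows that
$$n=(1+o(1))\frac qm=(1+o(1))\frac m{2s}.\tag{8}$$

**Proposition 4.3.** *There are absolute constants $\varepsilon_0,\varepsilon_1\in(0,1/2)$ such that the conclusions of Lemma 4.2 imply:*

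1. *$f(U)\le\frac m{10}\dim U$ whenever $\dim U\le\varepsilon_0n$;*
2. *$\dim Z_{m-\rho}\le n\rho/2$ whenever $1\le\rho\le\varepsilon_1m$.*

*Proof.* Let $P$ be a Hermitian projector of rank $t\geq1$. Let $B=(\operatorname{tr}(A_cPA_{c'}))$ be the Gram matrix of the matrices $PA_c$, where $c$ runs over the edge classes. Then
$$\|B\|^2=\sum\Psi(jj',ll')\,P_{jj'}\overline{P_{ll'}}\le t(m+Cs^3)+Cst^2.\tag{9}$$
Here the non-exceptional part is bounded by its largest row sum times $\|P\|^2=t$. The exceptional part is bounded by $Cs(\operatorname{tr}P)^2$.

The diagonal entries of $\sum_cA_c^2$ are at least $m-4$. Its off-diagonal entries in row $j$ count quadruples $(i,i,j,j')$ with $j'\ne j$ in row $jj$ of $\Psi$. Since $\Psi(jj,jj)\ge m-4$, they sum to at most $Cs^3$. Thus
$$\operatorname{tr}B\ge t(m-Cs^3).$$

(1) Let $P$ project onto the complex conjugate of $U$. By (1) of Section 2, the restriction map $K\mapsto K|_U$ on $\mathcal L$ has rank $D(t)-f(U)$. Hence
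$$D(t)-f(U)\ge\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\|B\|^2}\ge\frac{(1-o(1))\,tm}{1+Cst/m}.$$
By (8), the right side is at least $0.9\,tm$ if $t\le\varepsilon_0n$ and $\varepsilon_0$ is small.

(2) It suffices to bound the tangent space $T=\mathcal L\cap U\cdot\mathbb C^m$ at a matrix whose image $U$ has dimension $\rho$. Let $P$ project onto $U$. For $K\in T$ we have $(I-P)K(I-P)^{\mathsf T}=0$, and therefore
$$\|K\|^2\le2\|PK\|^2.$$

Split $\mathcal L$ orthogonally as $\mathcal L_1\oplus\mathcal L_2$. Here $\mathcal L_1$ is spanned by the edge classes of size at least $s/100$, and $\mathcal L_2$ by all other classes. Let $B_i$ be the matrix of the Hermitian form $\|PK\|^2$ on $\mathcal L_i$, in the orthonormal basis $A_c/\|A_c\|$. By (9) and Lemma 4.2(2),
$$\|B_1\|^2\le C\,\frac{\rho m+s\rho^2}{s^2},\qquad\operatorname{tr}B_2\le m^{0.8}+\rho .$$
In the second bound, the vertex classes together contribute at most $\operatorname{tr}P=\rho$.

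Let $K=K_1+K_2\ne0$, where $K_i$ lies in the span of the eigenvectors of $B_i$ with eigenvalue below $1/4$. Then $\|PK\|^2<\|K\|^2/2$, so $K\notin T$. Counting the other eigenvalues gives
$$\dim T\le16\|B_1\|^2+4\operatorname{tr}B_2\le\big(C\rho/m+o(1)\big)\,n\rho .$$
Now take $\varepsilon_1$ small. ∎

### 4.2 Random linear sections

It remains to bound $\dim Z_r$ for intermediate $r$. We impose the equations $K_{ij}=\lambda_{c(ij)}$ one at a time. Such an equation is unlikely to be redundant unless many of the variables $\lambda_c$ already coincide.

The *degree* of an affine variety means the sum of the degrees of its irreducible components. By Bézout's inequality [17], it does not increase under intersection with a hyperplane.

Let $\Lambda$ be a finite set, and denote the coordinates on $\mathbb C^\Lambda$ by $\lambda_c$. An irreducible subvariety of $\mathbb C^a\times\mathbb C^\Lambda$ is *$h$-separated* if no $h+1$ of the coordinates $\lambda_c$ agree identically on it.

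**Lemma 4.4.** *Let $\mathcal Y\subseteq\mathbb C^a\times\mathbb C^\Lambda$ be an affine variety, and let $\varphi_1,\dots,\varphi_g$ be linear forms on $\mathbb C^a$. Choose $c_1,\dots,c_g\in\Lambda$ independently and uniformly, and put $H_i=\{\varphi_i=\lambda_{c_i}\}$. Let $z\ge1$ and $J\ge0$. The probability that $\mathcal Y\cap H_1\cap\dots\cap H_g$ contains an $h$-separated subvariety of dimension at least $\dim\mathcal Y-g+J$ is at most*
$$\deg(\mathcal Y)\,\exp\big(zhg/|\Lambda|\big)\,z^{-J}.$$

*Proof.* A *chain of length $i$* is a sequence $Y_0\supseteq\dots\supseteq Y_i$ of $h$-separated varieties, in which $Y_0$ is a component of $\mathcal Y$ and $Y_j$ is a component of $Y_{j-1}\cap H_j$. Step $j$ is *idle* if $Y_{j-1}\subseteq H_j$. Give the chain the weight $\deg(Y_i)\,z^{\#\text{idle steps}}$. Let $\Phi_i$ be the total weight of all chains of length $i$.

Condition on $c_1,\dots,c_{i-1}$ and fix a chain of length $i-1$. At most $h$ coordinates $\lambda_c$ agree with $\varphi_i$ on $Y_{i-1}$. So step $i$ is idle with probability at most $h/|\Lambda|$, and then the weight is multiplied by $z$. Otherwise, Bézout's inequality shows that the extensions of the chain have total weight at most its own. Consequently
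$$\mathbb E\,\Phi_g\le\deg(\mathcal Y)\,(1+zh/|\Lambda|)^g.$$

Suppose that a subvariety $Z$ as in the statement exists. Choosing at each step a component that contains $Z$ produces a chain of length $g$. Each step that is not idle lowers the dimension, so at least $J$ steps are idle. Thus $\Phi_g\ge z^J$, and Markov's inequality applies. ∎

For a graph $\Gamma$ on $[m]$, let $|\Gamma|$ be its number of edges. Let $e_r(\Gamma)$ be the least number of edges spanned by $r$ vertices. Let $Z_r(\Gamma)$ be the variety of symmetric matrices of corank at least $r$ that are supported on $\Gamma$ and the diagonal.

**Lemma 4.5.** *We have $\dim Z_r(\Gamma)\le m+|\Gamma|-e_r(\Gamma)$ and $\deg Z_r(\Gamma)\le(2em/r)^{r^2}$.*

*Proof.* Let $W$ be the kernel of a matrix in $Z_r(\Gamma)$. Take an echelon basis $(w_a)_{a\in S}$ of $W$, where the first nonzero entry of $w_a$ is in position $a$. For $a<b$, the lexicographically first nonzero entry of $w_aw_b^{\mathsf T}+w_bw_a^{\mathsf T}$ is in position $(a,b)$. So the edges $ab$ of $\Gamma$ inside $S$ give independent linear conditions on the tangent space to the rank stratum. As $|S|\ge r$, this proves the first bound.

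By [18], the variety of all symmetric matrices of corank at least $r$ has degree
$$\prod_{a=0}^{r-1}\binom{m+a}{r-a}\Big/\binom{2a+1}{a}\le\binom{2m}r^{r}.$$
The second bound follows, since $Z_r(\Gamma)$ is a linear section of this variety. ∎

Put $b=\lfloor\varepsilon_0n/5\rfloor$.

**Proposition 4.6.** *If $\eta$ is small enough, then w.h.p.*
$$\dim Z_r<\ell(m-r)+d-D(\ell)\qquad\text{whenever } 1\le\ell\le n\ \text{ and }\ \ell+b\le r\le(1-\varepsilon_1)m.$$

*Proof.* We may assume (8). Then all relevant $r$ satisfy $r\ge m/(Cs)$, so $m=o(r^2)$. Write $R=\binom r2$.

Suppose that the inequality fails for some $\ell$ and $r$. Then $\dim Z_r\ge d-\kappa$, where $\kappa=\ell r-\binom\ell2$. Put $\kappa'=\kappa+2m$. We have $\kappa=\binom{r+1}2-\binom{r-\ell+1}2$ and $r-\ell\ge rb/(n+b)$, and also $\kappa\le nr$. Hence, for an absolute constant $\gamma>0$,
$$\kappa'\le(1-\gamma)R,\qquad\kappa'\le(1+o(1))\,qr/m.\tag{10}$$

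*Step 1: a separated subvariety.* Consider the space $\mathbb C^{q-1}\times\mathbb C^m$. Its coordinates are a value $\lambda_c$ for each nonzero label, used or not, and an unconstrained diagonal. Set $\lambda_0=0$. Each point defines a symmetric matrix. The preimage of $Z_r$ is a cone of dimension at least $q-\kappa$. Let $Z$ be a component of largest dimension.

Suppose that more than $m$ of the $\lambda_c$ agree on $Z$ without vanishing identically. Then replace $Z$ by a component of the hyperplane section on which they vanish. This section is a nonempty cone, of dimension one less. Each replacement makes more than $m$ further coordinates vanish, so the process stops after at most $q/m\le m$ steps. At the end, $\dim Z\ge q-\kappa-m$.

Let $\Lambda_0$ be the set of labels whose value vanishes on $Z$, and let $\Lambda$ be its complement. Since $\dim Z\le|\Lambda|+m$, we have $|\Lambda_0|\le\kappa'$. By (10), $|\Lambda|\ge\varepsilon_1q/2$.

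Let $\Gamma$ be the graph of pairs with labels in $\Lambda$, and put $\mathcal Y=Z_r(\Gamma)\times\mathbb C^\Lambda$. Then $Z$ embeds linearly as an $m$-separated subvariety of
$$\mathcal Y\cap\{K_{ij}=\lambda_{c(ij)}\text{ for all }ij\in\Gamma\}.$$
By Lemma 4.5, its excess dimension satisfies
$$\dim Z-(\dim\mathcal Y-|\Gamma|)\ge e_r(\Gamma)+|\Lambda_0|-\kappa'.\tag{11}$$

*Step 2: the excess is large.* We show that w.h.p. the right side of (11) is at least $\gamma'r^2$ for all possible $\ell$, $r$ and $\Lambda_0$, where $\gamma'>0$ is absolute. Let $\varepsilon_2>0$ be a small absolute constant.

Suppose first that $r\le\varepsilon_2m$. Then $j=|\Lambda_0|$ satisfies $j\le R$ and $j/q\le2\varepsilon_2$. Fix $j$ and an $r$-set $S$. The probability that some $j$ labels cover at least $j+\gamma R/2$ pairs in $S$ is at most
$$\binom qj\,2^R\,(j/q)^{j+\gamma R/2}\le(2e)^R(2\varepsilon_2)^{\gamma R/2}\le e^{-R}.$$
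Since $m=o(R)$, we can take a union bound over $S$ and $j$. So w.h.p. $e_r(\Gamma)+|\Lambda_0|\ge(1-\gamma/2)R$. By (10), the excess is at least $\gamma R/2$.

Suppose next that $r>\varepsilon_2m$. For fixed $S$ and $\Lambda$, Chernoff's inequality shows that $S$ spans fewer than $\varepsilon_1R/4$ edges of $\Gamma$ with probability at most $e^{-\varepsilon_1R/16}$. There are at most $2^{m+q}=e^{o(R)}$ choices of $(S,\Lambda)$, and $\kappa'=o(R)$. So w.h.p. the excess is at least $\varepsilon_1R/5$.

*Step 3: a large excess is unlikely.* Fix $r\ge m/(Cs)$ and a set $\Lambda_0\ni0$ with $|\Lambda_0|\le r^2$ and $|\Lambda|\ge\varepsilon_1q/2$. Conditionally on $\Gamma$, the labels of its edges are independent and uniform in $\Lambda$. Apply Lemma 4.4 with $h=m$, $z=m^{1/2}$ and $J=\gamma'r^2$.

We have $zh|\Gamma|/|\Lambda|\le Csm^{3/2}=o(r^2)$. By Lemma 4.5, $\deg\mathcal Y\le(Cs)^{r^2}$. Since $q/r^2\le Cs$, there are at most $(Cs)^{r^2}$ choices of $\Lambda_0$. Hence the probability of an $m$-separated subvariety with excess at least $\gamma'r^2$, for some $r$ and $\Lambda_0$, is at most
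$$\sum_r\big(Cs^2m^{-\gamma'/2}\big)^{r^2}.$$
This tends to zero if $\eta\le\gamma'/5$. ∎

### 4.3 Thresholds of almost all colored graphs

**Theorem 4.7.** *There is an absolute constant $\eta>0$ with the following property. For every vertex coloring and every $q$ satisfying (7), a $q$-random colored graph $G$ has*
$$\operatorname{mlt}(G)=\operatorname{gcr}(G)=\nu(G)$$
*with high probability.*

*Proof.* We check that $\mathcal L_G$ is $b$-regular w.h.p. By (8), $b\ge1$ and $n+b=o(m)$. Proposition 4.3(1) gives (E). Proposition 4.6 gives (R) for $r\le(1-\varepsilon_1)m$.

For larger $r$, put $\rho=m-r$. If $\ell<n$, then
$$d-D(\ell)>D(n-1)-D(\ell)\ge(n-1-\ell)\rho .$$
So the right side of (R) exceeds $(n-1)\rho$ for every $\ell\le n$, and Proposition 4.3(2) gives (R). Theorem 3.4 now applies. ∎

**Theorem 4.8.** *Choose $G$ uniformly among all colored graphs on $[m]$. With probability tending to one as $m\to\infty$,*
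$$\operatorname{mlt}(G)=\operatorname{gcr}(G)=\nu(G)=\Big(\frac14+o(1)\Big)\frac m{\log m}
\qquad\text{and}\qquad
\operatorname{wmlt}(G)=O\Big(\frac{m\log\log m}{\log^2m}\Big).$$

*Proof.* We use Stam's description of a uniform partition of an $a$-element set [19]. Draw a positive integer $u$ with probability proportional to $u^a/u!$. Then give the elements independent uniform labels from a set of size $u$. The resulting partition is uniform.

The ratio of consecutive weights is $(1+1/u)^a/(u+1)$. For fixed $\delta>0$ and large $a$, it is at least $2$ when $u\le(1-\delta)a/\log a$. It is at most $1/2$ when $u\ge(1+\delta)a/\log a$. Hence $u=(1+o(1))a/\log a$ in probability.

A colored graph amounts to a partition of $[m]$ and a partition of the set consisting of the $N$ pairs and one extra element. The block of the extra element records the non-edges. For uniform $G$, these two partitions are independent and uniform. Thus $G$ is a mixture of $q$-random colored graphs in which, w.h.p.,
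$$q=(1+o(1))\frac{m^2}{4\log m},$$
and the number $p$ of vertex classes is at most $2m/\log m$. The first assertion follows from Theorem 4.7 and (8).

For the second, condition on $q$ and on the vertex partition. Put $\tau=3\log s/s$, and let $T$ be the union of the $\lceil\tau p\rceil$ largest vertex classes. Then $|T|\ge\tau m$, so at least $\tau N$ pairs meet $T$.

Call a label *free* if it appears on no pair meeting $T$. A label is free with probability at most $e^{-\tau s}=s^{-3}$. So w.h.p. there are at most $q/s^2$ free labels. The pairs outside $T$ are labeled independently of those meeting $T$. By Chernoff's inequality, w.h.p. every vertex lies on at most $k=\lfloor2m/s^2\rfloor$ pairs with a free label.

Take as observations one coordinate vector from each vertex class in $T$, together with $k+1$ generic vectors. Let $K\in\mathcal L_G$ be a PSD matrix that annihilates them. Its diagonal vanishes on $T$, and therefore so do all rows indexed by $T$. Thus only free labels can have nonzero values, and each row of $K$ has at most $k+1$ nonzero entries. Such a row is orthogonal to $k+1$ generic vectors only if it is zero. So $K=0$, and
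$$\operatorname{wmlt}(G)\le\lceil\tau p\rceil+k+1=O\Big(\frac{m\log\log m}{\log^2m}\Big).\qquad∎$$

## 5 Discussion

Theorem 4.8 shows that the two patterns found in [1] for three vertices behave differently as the graph grows. The equality $\operatorname{mlt}=\operatorname{gcr}$ holds for almost all colored graphs, and the MLT can then be computed by counting colors. The equality $\operatorname{wmlt}=\operatorname{mlt}$ holds for almost none.

The results are asymptotic, and the constants have not been optimized. A typical colored graph is also dense: its underlying graph is nearly complete, and most edge classes have about $2\log m$ elements. Our probabilistic results therefore do not cover sparse or highly symmetric models. Theorem 3.4 is a sufficient condition, not a characterization.

- **Direction for future work 1.** Extend Theorem 4.7 to every number of colors, and to random colorings of sparse graphs.
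- **Direction for future work 2.** Find a combinatorial condition on the coloring that implies (R). Condition (E) already follows from the counts in Lemma 4.2, which can be checked in polynomial time.
- **Direction for future work 3.** Determine the order of $\operatorname{wmlt}(G)$ for a typical colored graph.
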